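# The Worst-Case Rate of Equal Neighbor Weights on Bidirectional Networks with Bounded Intercommunication Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-agent model of Nedić and Ozdaglar with bidirectional links and equal neighbor weights. There are $m$ agents, the links that are used infinitely often form a connected graph, and each of these links is used at least once in every $B$ steps. Let $\mu=\min\{m,\ln B\}$. We prove that the worst-case asymptotic convergence ratio $\rho^*$ of the transition matrices satisfies
$$\frac1{1-\rho^*}=B\,\mu^{(1/2+o(1))m}\qquad\text{as }\mu\to\infty,$$
whatever the relative sizes of $m$ and $B$. The same expression gives the worst-case long-run disagreement in the distributed subgradient method, per unit of constant stepsize and of subgradient bound. The smallest long-run weight that an agent can receive is $\mu^{-(1+o(1))m}$. For each fixed $B\ge2$, we obtain $1/(1-\rho^*)=2^{\Theta(m)}$.

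## 1 Introduction

The simplest way for agents in a network to combine their estimates is for each agent to average its own estimate with those it has just received. This rule needs no coordination, and it is one of the two examples of weights in the distributed optimization model of Nedić and Ozdaglar [6]. In that model, every link that is used infinitely often must be used once in every $B$ steps. Lemma 4 of [6] shows that the transition matrices then converge geometrically. For equal neighbor weights among $m$ agents, the resulting time constant is of order $mB\,m^{(m-1)B}$.

In this paper, we determine how far this rate can be improved when the links are bidirectional. With $\mu=\min\{m,\ln B\}$, the worst-case asymptotic time constant is
$$B\,\mu^{(1/2+o(1))m}\qquad\text{as }\mu\to\infty .$$
For example, it is $(\ln m)^{(1/2+o(1))m}$ when $B=m$, and $m^{(1/2+o(1))m}$ when $B=2^m$. Individual weights can be as small as $1/m$ for every $B$. Nevertheless, the base of the exponential is determined by $\ln B$ until $B$ becomes exponential in $m$. We obtain corresponding sharp results for the limit vectors of the transition matrices and for the long-run disagreement in the subgradient method.

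The reason is roughly as follows. An agent can attenuate a message by a factor $d$ only by talking to $d$ neighbors at once. A group of agents can do this repeatedly, but restoring the group between uses takes time that is roughly exponential in its size. Bounded intercommunication intervals leave only $B$ steps for the restoration. Our lower bound carries out this scheme. Our upper bound, which is the main part of the work, shows that no schedule does substantially better.

The closest earlier upper bound is due to Chazelle [2, Theorem 2.5]. Consider stochastic matrices with positive diagonals, symmetric zero patterns, and positive entries at least $\eta$. He showed that the positive entries of any product of such matrices are at least $\eta^{m-1}$. With $\eta=1/m$, this gives a time constant $B\,m^{O(m)}$.

The earlier lower bounds that we know of are exponential in $m$ with a constant base. Olshevsky and Tsitsiklis [7] prove a bound $2^{m/2}/8$ using a schedule of period $m/2$, and attribute the exponential behavior to Cao, Spielman, and Morse. Related examples for random walks appear in Avin *et al.* [1] and Sauerwald and Zanetti [8]. From these works we take the idea of using changing degrees to create a drift. The recursion in Lemma 6 resembles Chazelle's constructions in [2, 3], where small weights can be prescribed freely. Polynomial bounds are known for fixed graphs [4], for fixed degrees [7], and for doubly stochastic weights [5].

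Section 2 describes the model. Section 3 proves the upper bound for the transition matrices, and Section 4 constructs slow schedules. Section 5 combines the two into our main result, Proposition 3. Section 6 concludes.

**Basic Notation and Notions.** We write $\mathbf 1$ for the vector of ones, $x'$ for the transpose of $x$, and $a^+=\max\{a,0\}$. For $x\in\mathbb R^m$, we let $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $\mu$ alone that tends to zero as $\mu\to\infty$, and $o(m)$ means $m\cdot o(1)$.

## 2 Multi-agent Model

### 2.1 Information Exchange Model

A *schedule* is a sequence of undirected graphs $\mathcal G(0),\mathcal G(1),\ldots$ on the agents $\{1,\ldots,m\}$. The set $\mathcal N_i(t)$ consists of agent $i$ and its neighbors in $\mathcal G(t)$. We let $\mathcal G_\infty$ be the graph of links that occur infinitely often.

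**Assumption 1** *(Equal Neighbor Weights)* The weight matrix $P(t)$ has entries $P_{ij}(t)=1/|\mathcal N_i(t)|$ for $j\in\mathcal N_i(t)$, and zero entries otherwise.

**Assumption 2** *(Connectivity and Bounded Intervals)* The graph $\mathcal G_\infty$ is connected, and each of its links occurs at least once in any $B$ consecutive steps.

Both assumptions hold throughout. The second combines Assumptions 2 and 3 of [6]. We denote by $t^*$ a time from which only links of $\mathcal G_\infty$ occur.

The transition matrices are $\Phi(t,s)=P(t)\cdots P(s)$ for $t\ge s$, the transposes of those in [6]. By Lemma 4 of [6], there are stochastic vectors $\phi(s)$ such that $\Phi(t,s)\to\mathbf 1\phi(s)'$ as $t\to\infty$. We define
$$\rho^*(m,B)=\sup\ \limsup_{t\to\infty}\|\Phi(t,0)-\mathbf 1\phi(0)'\|^{1/t},\qquad \phi^*(m,B)=\inf\ \liminf_{s\to\infty}\ \min_i\phi_i(s),$$
where the supremum and infimum are over all schedules satisfying Assumption 2.

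### 2.2 Optimization Model

Agent $i$ has a convex cost $f_i:\mathbb R^n\to\mathbb R$ whose subgradients have norm at most $L$, and $\sum_if_i$ has a minimizer. The subgradient method with stepsize $\alpha>0$ is
$$x^i(t+1)=\sum_{j=1}^mP_{ij}(t)x^j(t)-\alpha d_i(t),\qquad d_i(t)\in\partial f_i(x^i(t)).\tag{1}$$
As in [6], let $y(t)=\sum_j\phi_j(t)x^j(t)$ be the common limit that the agents would reach if they stopped taking subgradient steps at time $t$. We define
$$C^*(m,B)=\sup\ \limsup_{t\to\infty}\ \max_i\frac{\|x^i(t)-y(t)\|}{\alpha L},$$
where the supremum is over all schedules, problem data, and runs of (1).

Proposition 3(a) of [6] bounds this disagreement for symmetric weight matrices. The quantity $C^*$ is the best long-run constant in its counterpart for equal neighbor weights. Since $y(t+1)=y(t)-\alpha\sum_i\phi_i(t+1)d_i(t)$, the quantity $\phi^*$ measures how little an agent's cost can count.

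## 3 Convergence of the Transition Matrices

In this section, $x(t+1)=P(t)x(t)$ is a sequence of nonnegative vectors in $\mathbb R^m$. We work on a logarithmic scale. For a *level* $q\in\mathbb R$, let
$$u_i(t)=\ln x_i(t)\in[-\infty,\infty),\qquad S_t(q)=\{i\mid u_i(t)\ge q\},\qquad N_t(q)=|S_t(q)|.$$
The level $q$ is *active* at step $t$ if a link of $\mathcal G(t)$ joins $S_t(q)$ to its complement.

### 3.1 Basic Properties

**Lemma 1**

(a) If $\mathcal N_i(t)$ meets $S_t(q)$ and has at most $a$ members outside it, then $u_i(t+1)\ge q-\ln(1+a)$.

(b) If $q$ is not active at step $t$, then $S_{t+1}(q)=S_t(q)$. Consequently, if $N_t(q)\in\{0,m\}$, it never changes again. Otherwise, $q$ is active at one of the steps $t,\ldots,t+B-1$.

(c) If $N_t(q)\ge r\ge1$, then $N_{t+mB}(q-(m-r)\ln m)=m$.

**Proof.** (a) At least a fraction $1/(1+a)$ of the values averaged by agent $i$ are at least $e^q$, and the others are nonnegative.

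(b) At an inactive level, each agent averages only values on its own side of $e^q$. The last claim follows because the union of any $B$ consecutive graphs is connected.

(c) Wait until the current level is active, and then lower it by $\ln m$. By (a), the new level set contains the old one and at least one more agent. At most $m-r$ repetitions are needed, each taking at most $B$ steps. ■

Part (c) is a version of Chazelle's bound [2]. Our aim is to replace the price $\ln m$ per agent by about $\ln\ln B$. The next lemma uses the recurrence of individual links to absorb a large neighborhood cheaply.

**Lemma 2** Let $t\ge t^*$, and let $S=S_t(q)$ be nonempty. Let $a_j$ be the number of agents outside $S$ within distance $j$ of $S$ in $\mathcal G_\infty$. If $a_2\ge2$, then for some $j$ with $2\le j\le m$,
$$N_{t+jB}(q-8B\ln a_j)\ge N_t(q)+a_j .$$

**Proof.** Let $j\ge2$ be the first index with $a_{j+1}\le a_j^2$. Since $2\le a_2<\cdots<a_j\le m$, we have $j\le m$.

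Divide the next $jB$ steps into $j$ rounds of length $B$, and initially mark the agents of $S$. At each step of round $l$, mark every agent within distance $l$ of $S$ that is currently linked to an already marked agent. By Assumption 2, all agents within distance $l$ are marked at the end of round $l$.

During that round, a marked or newly marked agent averages over at most $a_{l+1}$ unmarked agents. By Lemma 1(a), the lower bound on the levels of the marked agents falls by at most $\ln(1+a_{l+1})\le2\ln a_{l+1}$ per step. The choice of $j$ gives $\sum_{l=2}^{j}\ln a_l\le2\ln a_j$ and $\ln a_{j+1}\le2\ln a_j$. The total fall is therefore at most $8B\ln a_j$. ■

### 3.2 A Smoothing Operator

Our potential function is built from two standard operations, a one-sided Lipschitz envelope and a soft maximum. Fix $\epsilon\in(0,1/2)$ and $\gamma>0$. A *profile* is a function $G:\mathbb R\to[-\infty,\infty)$ with the following properties:

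- It is bounded above and not identically $-\infty$.
- It is either real-valued and continuous, or a left-continuous step function with finitely many steps.
- It satisfies $G(q-y)\ge G(q)-\gamma$ for all $q$ and all $y\ge0$.

Let $\theta,w>0$ be such that $\sigma:=\theta w/(1+\epsilon)\ge\gamma$. We define
$$G^\theta(z)=\max_{q\le z}\{G(q)-\theta(z-q)\},\qquad (\mathcal T_{\theta,w}G)(\ell)=\sigma\ln\int_{-\infty}^{\ell}\exp\Big(\frac{G^\theta(z)}\sigma+\frac{z-\ell}w\Big)\frac{dz}w .$$
The maximum is finite and attained. We write $p(z)$ for the largest maximizer. Since it maximizes $G(q)+\theta q$ over $q\le z$, the function $p$ is nondecreasing.

For a given $\ell$, let $Y$ be a random variable on $(-\infty,\ell]$ whose density $g$ is proportional to the integrand. We call $Z=p(Y)$ the *random level of $G$ below $\ell$*. By the definition of $p$, the value $G(Z)$ is finite and
$$G(Z-y)\le G(Z)+\theta y\qquad\text{for all }y\ge0.\tag{2}$$

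**Lemma 3** Write $\mathcal T=\mathcal T_{\theta,w}$ and $C_0=3e^7/\epsilon$.

(a) $\mathcal TG$ is a profile, and $\mathcal TG\ge G-\gamma$. Suppose that $G(q)\le c-\vartheta q$ for all $q\le0$, where $0\le\vartheta\le\theta/(1+\epsilon)^2$. Then $\mathcal TG(q)\le c-\vartheta q+\sigma\ln(2/\epsilon)$ for all $q\le0$.

(b) For any profile $H$, we have $\mathcal TH(\ell)-\mathcal TG(\ell)\ge\mathbb E[H^\theta(Z)-G(Z)]$.

(c) For all $y\ge0$,
$$\mathbb P\big(G(Z)\le\mathcal TG(\ell)-y\big)\le e^{-y/\sigma},\qquad \mathbb P(Z\le\ell-y)\le\frac4\epsilon\exp\Big(\frac{\mathcal TG(\ell-y)-\mathcal TG(\ell)}\sigma-\frac yw\Big).$$

(d) For all $z\in\mathbb R$ and $K\ge w$,
$$\mathbb P(z<Z\le z+2w)\le C_0\big[\mathbb P(z-K<Z\le z)+e^{-\epsilon K/w}\big].$$

**Proof.** (a) Both operations are monotone, and they commute with translations and with addition of constants. They therefore preserve the third property of a profile. The function $\mathcal TG$ is continuous and bounded above. For $z\le\ell$, we have $G^\theta(z)\ge G(\ell)-\gamma$, so $\mathcal TG(\ell)\ge G(\ell)-\gamma$. Finally, the linear upper bound passes from $G$ to $G^\theta$, and
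$$\int_0^\infty e^{\vartheta y/\sigma-y/w}\,\frac{dy}w\le\frac{1+\epsilon}\epsilon\le\frac2\epsilon .$$

(b) The left side equals $\sigma\ln\mathbb E\exp((H^\theta(Y)-G^\theta(Y))/\sigma)$. Apply Jensen's inequality, and then use $H^\theta(Y)\ge H^\theta(Z)-\theta(Y-Z)$ and $G^\theta(Y)=G(Z)-\theta(Y-Z)$.

(c) Relative to the probability density $e^{(z-\ell)/w}/w$ on $(-\infty,\ell]$, the variable $Y$ has density $\exp((G^\theta(z)-\mathcal TG(\ell))/\sigma)$. Since $G(Z)\ge G^\theta(Y)$, the first estimate follows.

For $z\le v\le\ell$, the condition $\gamma\le\sigma$ gives
$$g(v)\le e^{1+(v-z)/w}g(z).\tag{3}$$
If also $p(v)\le z$, then $G^\theta(v)=G^\theta(z)-\theta(v-z)$, and so
$$g(v)=e^{-\epsilon(v-z)/w}g(z).\tag{4}$$
Set $g=0$ above $\ell$. Integrating (3) and (4) yields, for all $z$,
$$wg(z)\le e\,\mathbb P(Y\le z),\qquad\mathbb P(Z\le z<Y)\le wg(z)/\epsilon.\tag{5}$$
Hence $\mathbb P(Z\le z)\le(4/\epsilon)\mathbb P(Y\le z)$. For $z=\ell-y$, the probability $\mathbb P(Y\le z)$ equals the exponential in the statement.

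(d) We may assume $z<\ell$. By (3) and (5), the left side is at most
$$\mathbb P(z<Y\le z+2w)+\mathbb P(Z\le z+2w<Y)\le\frac{3e^3}\epsilon\,wg(z).$$
If $p(z-w)>z-K$, then (3) and the monotonicity of $p$ give
$$wg(z)\le e^2\,\mathbb P(z-w\le Y\le z)\le e^2\,\mathbb P(z-K<Z\le z).$$
Otherwise, (3)–(5) give
$$wg(z)\le e^2wg(z-w)=e^2e^{-\epsilon(K-w)/w}\,wg(z-K)\le e^4e^{-\epsilon K/w}.\qquad■$$

### 3.3 Growth of the Level Sets

For a fixed $\epsilon\in(0,1/2)$, we use the parameters
$$\beta=\ln B,\quad w_1=4\ln\beta,\quad w_2=K_1=\beta\ln^2\beta,\quad K_2=\beta^3,\quad R=\lceil\beta\ln^3\beta\rceil,$$
$$\theta_1=\frac{1-\epsilon}{1+\ln(1+2K_1)},\qquad\theta_{j+1}=\frac{\theta_j}{1+\epsilon},\qquad\lambda=\frac1{\theta_5}.$$
None of them depends on $m$. As $B\to\infty$, we have $\lambda/\ln\beta\to(1+\epsilon)^4/(1-\epsilon)$.

**Lemma 4** *(Basic Growth Relation)* There is $B_0(\epsilon)$ such that the following holds for all $B\ge B_0(\epsilon)$ and all $m$. Let $t_0\ge t^*$ and $N_{t_0}(0)\ge r$, where $r$ is an integer with $1\le r<m$. Then, at some time $t\in[t_0,t_0+(R+m)B]$, either

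(i) $N_t(-\lambda k)\ge r+k$ for some integer $k\ge1$, or

(ii) $N_t(-\lambda(m-r+\theta_1R))=m$.

**Proof.** Shift time so that $t_0=0$, and suppose that both conclusions fail. Then, for all $t\le(R+m)B$ and $q\le0$,
$$N_t(q)\le r-\theta_5q,\qquad\text{and}\qquad N_t(q)\le r-\theta_5q-\theta_1R\ \text{ if }N_t(q)=m.\tag{6}$$
We construct a potential that almost never decreases, although (6) forces it to fall substantially by time $RB$. Throughout, $B$ is sufficiently large in terms of $\epsilon$, and constants in $O(\cdot)$ depend only on $\epsilon$.

*Step 1: the potential.* Round $h$ consists of steps $hB,\ldots,(h+1)B-1$. Let $c_t(q)$ be the number of rounds that contain a step $s<t$ at which $q$ is active. We claim that
$$c_t(q-y)\le c_{t+1}(q-y)\le c_t(q)+1\qquad\text{if }N_t(q)\ge1\text{ and }y\ge0.\tag{7}$$
Indeed, suppose that the last step $s\le t$ at which $q-y$ is active lies in round $h$. Then $c_{t+1}(q-y)\le h+1$ and $0<N_s(q)<m$. By Lemma 1(b), the level $q$ was active in each of the rounds $0,\ldots,h-1$, so $c_t(q)\ge h$. If there is no such step, (7) is trivial.

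Define
$$G_{1,t}(q)=\begin{cases}N_t(q)-\theta_1c_t(q)&\text{if }N_t(q)\ge1,\\-\infty&\text{otherwise.}\end{cases}$$
By (7), this is a profile with $\gamma=\theta_1$. We smooth it twice:
$$G_{2,t}=\mathcal T_{\theta_1,w_1}G_{1,t},\qquad G_{3,t}=\mathcal T_{\theta_3,w_2}G_{2,t},\qquad\Psi_t=G_{3,t}(0).$$
The corresponding values of $\sigma$ are $\sigma_1=\theta_2w_1$ and $\sigma_2=\theta_4w_2$. They satisfy $\gamma\le\sigma_1\le\sigma_2\le w_2$ and $\sigma_2\ge1$. Put $E=2\sigma_2\ln(2/\epsilon)$. By Lemma 3(a) and (6),
$$\Psi_0\ge r-2\theta_1\ge r-\tfrac12,\qquad G_{3,t}(q)\le r-\theta_5q+E\quad(q\le0,\ t\le RB).\tag{8}$$

At time $RB$, every level with $0<N_{RB}(q)<m$ has $c_{RB}(q)=R$. Together with both parts of (6), this gives $G_{1,RB}(q)\le r-\theta_1R-\theta_5q$ for all $q\le0$. Hence
$$\Psi_{RB}\le r-\theta_1R+E<r-1.\tag{9}$$
It therefore suffices to prove that
$$\Psi_{t+1}\ge\Psi_t-O(B^{-8})\qquad\text{whenever }t<RB\text{ and }\Psi_t\ge r-1.\tag{10}$$
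By induction, (8) and (10) give $\Psi_{RB}\ge r-1$, which contradicts (9).

Fix such a time $t$, and omit it from the notation. Write $u_i=u_i(t)$ and $v_i=u_i(t+1)$. Let $Z_2$ be the random level of $G_2$ below $0$, with parameters $\theta_3,w_2$. Given $Z_2$, let $Z_1$ be the random level of $G_1$ below $Z_2$, with parameters $\theta_1,w_1$. Then $Z_1\le0$ and $N(Z_1)\ge1$. Two applications of Lemma 3(b), together with $H^\theta\ge H$, give
$$\Psi_{t+1}-\Psi_t\ge\mathbb E\,\Delta(Z_1),\qquad\text{where }\Delta(q)=(G_{1,t+1})^{\theta_1}(q)-G_{1,t}(q).\tag{11}$$

*Step 2: the distribution of $Z_1$.* By (2) and Lemma 3(c),
$$\mathbb P(Z_2-Z_1\ge y)\le(4/\epsilon)\,e^{-\epsilon y/(2w_1)}.\tag{12}$$
Lemma 3(c), relation (8), and $\Psi_t\ge r-1$ also give
$$\mathbb P(Z_2\le-y)=O(e^{-\epsilon y/(2w_2)}),\qquad\mathbb P(N(Z_1)\le r-1-2y)\le2e^{-y/w_2}.$$
Thus the quantity $D(q)=|q|+(r-N(q))^+$ satisfies
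$$\mathbb P(D(Z_1)>y)=O(e^{-\epsilon y/(8w_2)}).\tag{13}$$

We next show that, for $j=1,2$ and every $z$,
$$\mathbb P(z<Z_1\le z+w_j)\le C_0\,\mathbb P(z-K_j/2<Z_1\le z)+O(B^{-10}).\tag{14}$$
The ratios $K_1/w_1=w_2/w_1$ and $K_2/w_2$ grow faster than $\ln B$. For $j=1$, we therefore obtain (14) by applying Lemma 3(d) conditionally on $Z_2$, with $K=K_1/2$.

For $j=2$, relation (12) shows that $Z_2-w_2<Z_1\le Z_2$ outside an event of probability $O(B^{-10})$. Outside that event,
$$z<Z_1\le z+w_2\ \Rightarrow\ z<Z_2\le z+2w_2,\qquad z-\tfrac{K_2}4<Z_2\le z\ \Rightarrow\ z-\tfrac{K_2}2<Z_1\le z.$$
Now apply Lemma 3(d) to $Z_2$ with $K=K_2/4$.

*Step 3: neighborhoods are small.* Let $q\le0$, $N(q)\ge1$, and $y\ge0$. We claim that
$$\#\{i\notin S(q)\mid i\text{ is within distance 2 of }S(q-y)\text{ in }\mathcal G_\infty\}\le B^2+3(D(q)+y).\tag{15}$$
Use the notation of Lemma 2 at the level $q-y$. If $a_2\ge B^2$, then the index $j$ supplied by that lemma satisfies $8B\ln a_j\le8\sqrt{a_j}\ln a_j\le a_j/2$. Since $t+jB\le(R+m)B$ and $\theta_5\le1$, relation (6) gives
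$$N(q-y)+a_j\le r+|q|+y+a_j/2.$$
Hence $a_2\le\max\{B^2,2(D(q)+y)\}$ in all cases. Relation (6) also gives $N(q-y)-N(q)\le D(q)+y$. Adding the two bounds proves (15).

*Step 4: the change at one level.* Let $q\le0$ and $N(q)\ge1$. Define
$$a(y)=\Big|\bigcup_{i\in S(q-y)}\mathcal N_i(t)\Big|-N(q),\qquad\chi(q)=\#\{i\mid u_i<q\le v_i\}.$$
Thus $\chi(q)$ counts the agents that cross $q$ upward, and $\chi(q)\le a(0)\le a(y)$. If the agents of $S(q)$ and $k$ further agents all have $v_i\ge q-y$, where $y\ge0$, then (7) gives
$$\Delta(q)\ge k-\theta_1(y+1).\tag{16}$$

If $q$ is inactive, then $\Delta(q)\ge0$ and $\chi(q)=a(0)=0$. If it is active, then $a(0)\ge1$, and Lemma 1(a) allows $k=0$ and $y=\ln(1+a(0))$ in (16). In both cases,
$$\Delta(q)\ge-2\theta_1a(0).\tag{17}$$

Call $q$ *typical* if, in addition, $D(q)\le K_2$. For typical $q$ and $y\le K_2$, the right side of (15) is at most $2B^2$. Note that $\ln(1+2B^2)\le w_2$. For a typical active level, there are three cases.

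*Case 1: $a(K_j)\ge2K_j$ for some $j\in\{1,2\}$.* By (15) and Lemma 1(a), every agent in or adjacent to $S(q-K_j)$ has $v_i\ge q-K_j-w_2\ge q-2K_j$. Therefore,
$$\Delta(q)\ge a(K_j)-\theta_1(2K_j+1)\ge a(K_j)/2\ge\epsilon\chi(q).$$

In the remaining cases, $a(K_j)<2K_j$ for $j=1,2$. In particular, all agents of $S(q)$ have $v_i\ge q-\ln(1+2K_1)$.

*Case 2: some agent outside $S(q)$ also has $v_i\ge q-\ln(1+2K_1)$.* By (16) and the definition of $\theta_1$,
$$\Delta(q)\ge\max\{1,\chi(q)\}-(1-\epsilon)\ge\epsilon\chi(q).$$

*Case 3: there is no such agent.* Then $\chi(q)=0$. Let $i$ be one of the $a(0)$ agents outside $S(q)$ that are adjacent to it. We have $u_i<q-K_1$, since otherwise Lemma 1(a) with $a=a(K_1)$ would put us in Case 2. If $u_i\ge q-K_2$, then $v_i\ge q-\ln(1+2K_2)\ge q-w_1$. If $u_i<q-K_2$, then (15) gives $v_i\ge q-w_2$. Thus, for $j=1$ or $j=2$,
$$v_i<q\le v_i+w_j\qquad\text{and}\qquad u_i\le v_i-K_j/2.\tag{18}$$

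Let $I_j$ be the set of agents that arise in Case 3 with index $j$, at any typical level. Choose a typical level $q_0$ for which $N(q_0)$ is smallest. (If there is no typical level, $I_j$ is empty.) Every agent of $I_j$ lies outside $S(q_0)$ and is adjacent to an agent of $S(q_0-K_2)$. Hence $|I_j|\le2B^2$. By (17) and the three cases, every typical level satisfies
$$\Delta(q)\ge\epsilon\chi(q)-2\theta_1\sum_{j=1}^2\#\{i\in I_j\mid v_i<q\le v_i+w_j\}.\tag{19}$$

*Step 5: gains pay for losses.* At a level that is not typical, (15) and (17) give
$$\Delta(q)\ge\epsilon\chi(q)-2(B^2+3D(q)).$$
By (13), the last term contributes $O(B^{-8})$ to the expectation over the event $D(Z_1)>K_2$.

For $i\in I_j$, relations (14) and (18) give
$$\mathbb P(v_i<Z_1\le v_i+w_j)\le C_0\,\mathbb P(u_i<Z_1\le v_i)+O(B^{-10}).$$
Moreover, $\sum_i\mathbb P(u_i<Z_1\le v_i)=\mathbb E\chi(Z_1)$. Combining these estimates with (19) and $|I_j|\le2B^2$, we obtain
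$$\mathbb E\,\Delta(Z_1)\ge(\epsilon-4\theta_1C_0)\,\mathbb E\chi(Z_1)-O(B^{-8}).$$
Since $\theta_1\to0$ as $B\to\infty$, the coefficient is nonnegative. In view of (11), this proves (10). ■

**Proposition 1** *(Upper Bound)* Let Assumptions 1 and 2 hold, and let $\tau=2m^2B$. As $\mu\to\infty$, we have the following for all $s\ge t^*$:

(a) $\phi_i(s)\ge\mu^{-(1+o(1))m}$ for every $i$.

(b) $\operatorname{osc}(\Phi(s+\tau-1,s)x)\le(1-\delta)\operatorname{osc}(x)$ for all $x\in\mathbb R^m$, where $\delta=\mu^{-(1/2+o(1))m}$.

**Proof.** We first show that if $x(s)\ge0$ has at least $r\ge1$ components that are at least 1, then
$$\min_ix_i(s+\tau)\ge\mu^{-(m-r)-o(m)}.\tag{20}$$
If $m<R$, then $\ln m=(1+o(1))\ln\mu$, and (20) follows from Lemma 1(c).

Suppose that $m\ge R$, so that $\mu=\beta$. Fix $\epsilon$ and apply Lemma 4 repeatedly. After each occurrence of (i), multiply the vector by $e^{\lambda k}$ and replace $r$ by $r+k$. Stop when (ii) occurs or $r$ reaches $m$. There are at most $m$ applications, each lasting at most $2mB$ steps. The minimum component never decreases, so with the original scaling and the original $r$,
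$$\ln\min_ix_i(s+\tau)\ge-\lambda(m-r)-\lambda\theta_1R\ge-\lambda(m-r)-6m.$$
Since $\epsilon$ is arbitrary, (20) follows.

For (a), take $x(s)$ to be the $i$-th unit vector. For (b), normalize a nonconstant $x$ to have minimum 0 and maximum 1. One of the vectors $2x$ and $2(\mathbf 1-x)$ has at least $m/2$ components that are at least 1. Apply (20) to that vector. ■

The condition $s\ge t^*$ and the recurrence of individual links were used only to bound the numbers of agents through (15). These bounds are automatic when $m\le B^2$. In that case, Proposition 1 holds for all $s\ge0$, and it requires only that the union of any $B$ consecutive graphs be connected.

## 4 Slow Schedules

### 4.1 Chains of Groups

A *chain schedule* partitions the agents into numbered groups and has period $B$. The first step of each period, the *linking step*, uses only links between consecutive groups. The other steps use only links within groups, and they bring each group to exact agreement.

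If each group is in agreement at the start of a period, the vector $z$ of group values changes over the period to $Qz$, where $Q$ is a tridiagonal stochastic matrix. When $Q$ is irreducible, the schedule satisfies Assumption 2.

**Lemma 5** Let $0<c<b\le1$.

(a) Suppose that a chain schedule has $2M$ groups, with $0<Q_{j,j+1}\le c$ for $1\le j\le M$ and $Q_{j+1,j}\ge b$ for $1\le j<M$. Suppose that the same inequalities hold when the order of the groups is reversed. If $\xi:=2(c/b)^M\le1/2$, then
$$\frac1{1-\rho^*(m,B)}\ge\frac B{2\xi},\qquad C^*(m,B)\ge\frac B{2\xi}.$$

(b) Suppose that a chain schedule has $M$ groups, with $0<Q_{j,j+1}\le c$ and $Q_{j+1,j}\ge b$ for all $j<M$. Then $\phi^*(m,B)\le(c/b)^{M-1}$.

**Proof.** In both cases, $Q$ is reversible with respect to its stationary distribution $\pi$. Detailed balance gives $\pi_M\le(c/b)^{M-1}\pi_1$.

(a) The flow $F=\pi_MQ_{M,M+1}$ is at most $(c/b)^M\pi_1$. Reversing the order shows that it is also at most $(c/b)^M\pi_{2M}$. Let $\nu$ be the second largest eigenvalue of $Q$. Using the indicator of the first $M$ groups in its variational characterization, we find
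$$1-\nu\le\frac F{\sum_{j\le M}\pi_j}+\frac F{\sum_{j>M}\pi_j}\le\xi.$$
Let $\psi$ be a corresponding eigenvector with $\|\psi\|_\infty=1$. Since $\pi'\psi=0$, we have $\operatorname{osc}(\psi)\ge1$. Starting from the group values $\psi$ shows that $\rho^*\ge(1-\xi)^{1/B}\ge1-2\xi/B$.

For the subgradient method, take $n=1$, start all agents at zero, and give each agent in group $j$ the cost
$$L|\psi_j|\,|x-A\operatorname{sign}\psi_j|.$$
While the iterates lie in $(-A,A)$, every subgradient step adds $\alpha L\psi_j$ throughout group $j$. Steps within groups preserve vectors that are constant on each group. Hence a period maps $z$ to $Qz+\alpha LB\psi$.

The trajectory of this linear recursion is bounded and does not depend on $A$, so it is the actual trajectory when $A$ is large. At the ends of periods, it converges to $\alpha LB\psi/(1-\nu)$, whose oscillation is at least $\alpha LB/\xi$. Some agent is always at least half the oscillation away from $y(t)$.

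(b) Start the averaging iteration at any time $s$ from the indicator of group $M$. The vector is unchanged until the next linking step, and it then converges to $\pi_M\mathbf 1$. Thus $\phi_i(s)\le\pi_M$ for every agent $i$ in that group. ■

### 4.2 A Group That Almost Ignores One Member

**Lemma 6** Let $3\le d\le k$ be integers. Consider a group consisting of agents $1,\ldots,k$ and at least $d$ auxiliary agents. There is a sequence of at most $(3k^2)^{k-1}$ graphs that brings the group to exact agreement and gives agent $k$ a weight in $(0,(3/d)^k]$ in the agreed value.

**Proof.** Let $\bar d\ge d$ be the number of auxiliary agents. We define procedures $\mathcal P_l$ acting on these agents and on agents $1,\ldots,l$. Procedure $\mathcal P_1$ is one step of the complete graph. Procedure $\mathcal P_{l+1}$ repeats the following two operations $k^2$ times:

1. Use the star whose center is agent $l$ and whose leaves are agent $l+1$ and all the auxiliary agents.
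2. Run $\mathcal P_l$.

It ends with one step of the complete graph on all its agents.

The lengths satisfy $T_1=1$ and $T_{l+1}=k^2(T_l+1)+1\le3k^2T_l$. Each procedure ends in exact agreement. Let $\omega_l$ be the weight of agent $l$ in the outcome of $\mathcal P_l$. It is positive because every agent has a positive weight on itself and the last graph is complete. Also, $\omega_1\le3/d$.

To bound $\omega_{l+1}$, start agent $l+1$ at 1 and the others at 0. Suppose that before a repetition the others share a value $z$, and agent $l+1$ has value $z+h$ with $h\ge0$. The star moves agent $l+1$ to $z+h/2$ and agent $l$ to $z+h/(\bar d+2)$. All other values remain $z$. Procedure $\mathcal P_l$ then produces the common value $z+\omega_lh/(\bar d+2)$, so the new gap lies in $[0,h/2]$.

Summing over the repetitions and including the final step, we obtain
$$\omega_{l+1}\le\frac{2\omega_l}d+2^{-k^2}.$$
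For $l<k$, we have $2^{-k^2}\le d^{-k}\le3^l/d^{l+1}$. Induction gives $\omega_l\le(3/d)^l$ for all $l\le k$. ■

**Proposition 2** *(Lower Bound)*

(a) As $\mu\to\infty$, both $1/(1-\rho^*)$ and $C^*$ are at least $B\mu^{(1/2-o(1))m}$, and $\phi^*\le\mu^{-(1-o(1))m}$.

(b) For $B\ge2$ and $m\ge24$, both $1/(1-\rho^*)$ and $C^*$ are at least $\frac B4(3/2)^{\lfloor m/6\rfloor}$, and $\phi^*\le(2/3)^{\lfloor m/3\rfloor-1}$.

**Proof.** (a) Let
$$k=\lfloor\mu/\ln^2\mu\rfloor,\qquad d=\lceil k/\ln k\rceil,\qquad M=\lfloor m/(2(k+d))\rfloor .$$
Form $2M$ groups of size $k+d$, and add the remaining agents to the first group as auxiliary agents. For large $\mu$, we have $(3k^2)^{k-1}+1\le e^\mu\le B$. Every group can therefore run the procedure of Lemma 6 after the linking step, and then remain idle until the period ends.

Call agent $k$ of each group its *weak member*. Each group has at most $6k$ agents, so it also has a *strong member*, whose weight in the agreed value is at least $1/(6k)$. These two agents are distinct when $\mu$ is large.

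In the linking step, join the weak member of group $j$ to the strong member of group $j+1$, for each $j<M$. Do the same from the other end of the chain, and join the weak members of groups $M$ and $M+1$. These links form a matching, so each endpoint gives weight $1/2$ to the other. Lemma 5(a) applies with $c=(3/d)^k/2$ and $b=1/(12k)$. The first two bounds follow from
$$c/b=6k(3/d)^k=\mu^{-(1-o(1))k},\qquad Mk=(1/2-o(1))m.$$
For the third, use $\lfloor m/(k+d)\rfloor$ groups, all linked in the same direction, and apply Lemma 5(b).

(b) Form $2M$ groups of three, with $M=\lfloor m/6\rfloor$, and add the remaining agents to the first group. Designate one member of each group as its center. In the linking step, join the center of group $j$ to the two noncentral members of group $j+1$, for each $j<M$. Do the same from the other end, and join the two middle centers. In the second step, use the complete graph within each group, and then remain idle.

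Lemma 5(a) applies with $c=2/9$ and $b=1/3$. A chain of $\lfloor m/3\rfloor$ such groups, all linked in the same direction, gives the bound on $\phi^*$. ■

## 5 Sharp Rates for Averaging and the Subgradient Method

**Proposition 3** *(Main Result)* Let the links be bidirectional, let Assumptions 1 and 2 hold, and let $\mu=\min\{m,\ln B\}$.

(a) As $\mu\to\infty$, with no other restriction on $m$ and $B$,
$$\frac1{1-\rho^*(m,B)}=B\mu^{(1/2+o(1))m},\qquad C^*(m,B)=B\mu^{(1/2+o(1))m},\qquad\phi^*(m,B)=\mu^{-(1+o(1))m}.$$

(b) There are absolute constants $m_0,c_1,c_2>0$ such that, for all $m\ge m_0$ and $B\ge2$, each of
$$\frac1{B(1-\rho^*(m,B))},\qquad\frac{C^*(m,B)}B,\qquad\frac1{\phi^*(m,B)}$$
lies between $(2+\mu)^{c_1m}$ and $(2+\mu)^{c_2m}$.

**Proof.** (a) Proposition 2(a) gives one direction of each estimate. Proposition 1(a) gives the other direction for $\phi^*$.

For any $x$, the limit $\phi(0)'x$ lies between the extreme components of $\Phi(t,0)x$. Proposition 1(b) therefore yields $\rho^*\le(1-\delta)^{1/\tau}\le1-\delta/\tau$, and
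$$\tau/\delta=B\mu^{(1/2+o(1))m}.$$

For the subgradient method, project the iterates (1) onto any unit vector, and let $z(t)\in\mathbb R^m$ collect the projections. A subgradient step increases the oscillation by at most $2\alpha L$, and averaging does not increase it. Hence, for $s\ge t^*$,
$$\operatorname{osc}(z(s+\tau))\le(1-\delta)\operatorname{osc}(z(s))+2\alpha L\tau .$$
Taking the supremum over unit vectors gives the same recursion for the diameter of the set of iterates. Since $y(t)$ lies in their convex hull, we conclude that $C^*\le2\tau/\delta$.

(b) Part (a) proves the claim when $\mu\ge\mu_0$, for a suitable absolute constant $\mu_0$. Take $m_0\ge\mu_0$ sufficiently large. If $\mu<\mu_0$, then $B\le B_1:=\lceil e^{\mu_0}\rceil$, so every schedule under consideration also satisfies Assumption 2 with $B_1$. Part (a), applied with $B_1$, bounds all three quantities by $e^{O(m)}$. Proposition 2(b) bounds them from below by $e^{\Omega(m)}$. ■

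The restriction $B\ge2$ in part (b) is necessary. For $B=1$, the graph is constant from time $t^*$ on, and the time constant is polynomial in $m$ [4, 7].

The proposition also shows what is gained by the exchange of planned weights proposed in [6]. For doubly stochastic weights with positive entries at least $\eta$, the time constant is $O(Bm^2/\eta)$ [5], so doubling $B$ doubles the bound. With equal neighbor weights, longer intervals also increase the base of an exponential in $m$.

## 6 Conclusions

We determined the worst-case asymptotic rate in Lemma 4 of [6] for equal neighbor weights on bidirectional links. The result includes the leading constant in the exponent when $m$ and $B$ are both large. The same analysis gives the long-run disagreement of the subgradient method and the smallest long-run weight of an agent's cost.

Two limitations remain:

- For fixed $B\ge2$, we show that the time constant is $2^{\Theta(m)}$, but we do not identify the base.
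- When $m>B^2$, our upper bound applies only after the links outside $\mathcal G_\infty$ have ceased to occur. This suffices for the asymptotic quantities studied here, but we make no claim about the earlier period.
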